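# Minimax Regret of Linear Contextual Bandits with Arm-Specific Parameters: Adaptive Adversaries Are Strictly Harder

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $K$-armed linear contextual bandit problem with i.i.d. $d$-dimensional contexts and a separate parameter for each arm. Without contexts, the minimax pseudo-regret over $T$ rounds is $\Theta(\sqrt{KT})$ for stochastic, oblivious and adaptive losses alike. We show that this equivalence fails already for $d=2$. For $d\ge2$ and $T\ge d^2K^6$, the minimax pseudo-regret is $\Theta(\sqrt{dKT\min\{d,\log K\}})$ in the stochastic regime and $\Theta(\sqrt{dKT\log K})$ against adaptive adversaries. Against oblivious adversaries, we give an algorithm with regret $O(\sqrt{dKT}\,(d\log T)^{1/4}\sqrt{\log\log T})$. For fixed $d$ and polynomial horizons, this is asymptotically smaller than the adaptive lower bound. Adaptivity therefore changes the order of the regret, even though the comparator is a deterministic policy fixed in advance.

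## 1 Introduction

This paper concerns linear contextual bandits in which all arms share a context vector and each arm has its own regression parameter. This is the disjoint model used in recommendation (Li et al., 2010). It is also the model of Neu and Olkhovskaya (2020) for adversarial losses and of Kuroki et al. (2024) for best-of-both-worlds learning. Kato and Ito (2025) call it the setting with arm-independent features.

Exponential weights achieve regret of order $\sqrt{dKT\log K}$ in this model, while $d$ separate multi-armed bandits give the lower bound $\sqrt{dKT}$. Without contexts, Tsallis entropy closes the corresponding gap and makes adversarial losses as easy as stochastic ones in the worst case (Audibert and Bubeck, 2009; Zimmert and Seldin, 2021). Kato and Ito (2025) brought Tsallis entropy to linear contextual bandits, but their adversarial bound becomes at least $\sqrt{dK^{3/2}T}$ in this model.

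Two questions remain. Can a better algorithm remove $\log K$? And are the regimes still equally hard once contexts are present? We answer both in the negative. For small $d$, the full factor $\sqrt{\log K}$ appears only when the adversary can react to the decision-maker.

### 1.1 Problem setting

There are $K\ge2$ arms and $T$ rounds. Round $t$ proceeds as follows.

1. Nature chooses $\theta_{t,1},\dots,\theta_{t,K}\in\mathbb R^d$.
2. The decision-maker observes a context $X_t\in\mathcal X\subset\mathbb R^d$, drawn from $\mathcal G$ independently of everything so far.
3. The decision-maker chooses $A_t\in[K]$ and observes a loss $\ell_t$ with conditional mean $f_t(A_t,X_t)$, where $f_t(a,x)=\langle x,\theta_{t,a}\rangle$.

We use the pseudo-regret

$$R_T=\max_{\rho:\mathcal X\to[K]}\mathbb E\Big[\sum_{t=1}^T f_t(A_t,X_t)-f_t(\rho(X_t),X_t)\Big].$$

### 1.2 Contributions

Table 1 summarizes the results.

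| Regime | Earlier lower bound | Earlier upper bounds | This paper |
|---|---|---|---|
| Stochastic | $\sqrt{dKT}$ | $\sqrt{dKT\log K}$ and $d\sqrt{KT}\log T$ | $\Theta\big(\sqrt{dKT\min\{d,\log K\}}\big)$ |
| Oblivious | $\sqrt{dKT}$ | $\sqrt{dKT\log K}$ | $O\big(\sqrt{dKT}(d\log T)^{1/4}\sqrt{\log\log T}\big)$ |
| Adaptive | $\sqrt{dKT}$ | $\sqrt{dKT\log K}$ | $\Theta\big(\sqrt{dKT\log K}\big)$ |

*Table 1: Comparison of regrets. Eigenvalue-dependent terms of earlier bounds are omitted. Our lower bounds assume $d\ge2$ and $T\ge d^2K^6$.*

First, we determine the stochastic and adaptive minimax regrets up to universal constants. Both lower bounds are new. So is the logarithm-free bound $O(d\sqrt{KT})$, which is attained by a polynomial-time algorithm that knows neither $\mathcal G$ nor $T$.

Second, we separate oblivious from adaptive adversaries. The usual analyses based on unbiased loss estimates apply to both, so they cannot give our oblivious bound. Our algorithm instead learns a secret random subset of the arms at a high rate. It uses this subset as a benchmark for shortlisting the other arms, context by context.

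We do not determine the exact oblivious rate.

### 1.3 Related work

Neu and Olkhovskaya (2020) obtain $O(\sqrt{dKT\log K})$ under an eigenvalue condition. Dai et al. (2023) remove this condition at the cost of logarithmic factors. Liu et al. (2023) and van Erven et al. (2025) treat unknown context distributions. Our adaptive upper bound is a variant of these results, and we claim no novelty for its rate. The bound $d\sqrt{KT}\log T$ follows from applying the confidence sets of Abbasi-Yadkori et al. (2011) to each arm.

The closest sharp results concern arms that share one parameter. Ito (2024) determines the role of $\log K$ for i.i.d. contexts. Li et al. (2019) and Jin (2026) treat oblivious and adaptive action sets with fixed losses. These lower bounds use arm-dependent features and do not transfer to our model without inflating the dimension. Peng and Rubinstein (2023) separate oblivious from adaptive adversaries for learners with limited memory. We impose no such restriction.

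Our algorithms use several known tools:

- the ghost sample of Neu and Olkhovskaya (2020);
- expert-specific learning rates (Bubeck et al., 2017) and fixed share (Herbster and Warmuth, 1998);
- variance bonuses (Auer et al., 2002; Zimmert and Lattimore, 2022);
- the fact that few items beat the best of a random sample (Clarkson, 1995).

Our lower bound uses quadratic losses as in Shamir (2013) and geometric scales as in Li et al. (2019). It bounds information by prediction error (Yang and Barron, 1999), using the update of Kakade et al. (2011). A related identification bound for a single parameter appears in *Linear Contextual Bandits with Quasi-Optimism* (2026).

**Notation.** We write $\|x\|_V^2=x^\top Vx$ and $L_t(a,x)=\sum_{s\le t}f_s(a,x)$. The variable $X_0\sim\mathcal G$ is independent of everything else. All hidden constants are universal. Symbols introduced in an appendix are local to it.

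## 2 Preliminaries

### 2.1 Boundedness of variables

**Assumption 2.1.** We have $|\ell_t|\le1$, $\|x\|_2\le1$, $\|\theta_{t,a}\|_2\le\sqrt d$ and $|f_t(a,x)|\le1$ for all $t$, $a$ and $x\in\mathcal X$.

By John's theorem, the two norm conditions follow from $|f_t|\le1$ after a linear change of coordinates.

### 2.2 Assumptions on contexts

The distribution $\mathcal G$ is arbitrary. Except in Section 3.1, the decision-maker knows $\mathcal G$ and $T$. We require neither finite support nor an eigenvalue bound.

### 2.3 Stochastic and adversarial regimes

**(1) Stochastic regime.** The parameters $\theta_{t,a}=\theta_a$ are constant.

**(2) Oblivious regime.** The parameters, and the law of each $\ell_t$ given $(X_t,A_t)$, are fixed in advance and do not depend on the past.

**(3) Adaptive regime.** Nature's choices may depend on past contexts, arms and losses. This is the adversarial regime of Kato and Ito (2025).

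We denote $\sup_{\mathcal G}\inf_{\text{algorithm}}\sup_{\text{Nature}}R_T$ in these regimes by $\mathfrak R^{\rm sto}$, $\mathfrak R^{\rm obl}$ and $\mathfrak R^{\rm ada}$.

## 3 Algorithms

### 3.1 Q-LinUCB: a quadratic bonus for the stochastic regime

The algorithm runs in epochs of lengths $n=K,2K,4K,\dots$. Each arm has a state $(V_a,\hat\theta_a,B_a)$. When an epoch begins, draw a round of the previous epoch uniformly at random. Let $(V_a^-,\hat\theta_a^-,B_a^-)$ be the states at the start of that round. For the first epoch, set them to zero.

Let $N_a$ count the pulls of $a$ so far in the current epoch. With sums taken over those pulls, define

$$V_a^0=I+\tfrac14V_a^-,\qquad V_a=V_a^0+\sum X_sX_s^\top,\qquad \hat\theta_a=V_a^{-1}\Big(\tfrac14V_a^-\hat\theta_a^-+\sum X_s\ell_s\Big),$$

$$D_a=\log\frac{\det V_a}{\det V_a^0},\qquad B_a=\tfrac12B_a^-+2d+2D_a,\qquad \lambda_a=\sqrt{n/K+N_a}.$$

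Play an arm minimizing $I_a(X_t)$, where

$$I_a(x)=\langle x,\hat\theta_a\rangle-\lambda_a\|x\|^2_{V_a^{-1}}-\frac{B_a}{2\lambda_a}.$$

### 3.2 MR-Exp: exponential weights with multiple rates

MR-Exp has a finite set $\mathcal E$ of experts with rates $\eta_i$, the smallest and largest being $\eta_{\min}$ and $\eta_{\max}$. Before round $t$, each expert announces a map $a_{t,i}:\mathcal X\to[K]$. The algorithm also receives *grants* $u_t(x)\in\mathbb R_+^{\mathcal E}$, which satisfy $\sum_t\|u_t(x)\|_1\le1/2$ for every $x$.

Starting from the uniform distribution $q_1(x)$, let

$$p_t(x)=(1-\|u_t(x)\|_1)\,q_t(x)+u_t(x).$$

Draw an expert from $p_t(X_t)$ and follow it. Let $\pi_t(a\mid x)$ be the resulting policy, and put $\Sigma_{t,a}=\int\pi_t(a\mid x)xx^\top d\mathcal G(x)$. For $a=a_{t,i}(x)$ and $M=(\Sigma_{t,a}+\eta_i^2I)^{-1}$, define

$$v_{t,i}(x)=x^\top Mx,\qquad \hat\ell_{t,i}(x)=x^\top MX_t\,\ell_t\mathbf 1\{A_t=a\},$$

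$$\tilde\ell_{t,i}(x)=\operatorname{clip}_{[-1/\eta_i,\,1/\eta_i]}\big(\hat\ell_{t,i}(x)\big)-3\eta_iv_{t,i}(x).$$

Update $q_{t+1,i}=p_{t,i}\exp(\eta_i(z_t-\tilde\ell_{t,i}))$, where $z_t(x)$ makes the weights sum to one. The algorithm also records the *proxy loss*

$$y_t(x)=\sum_ip_{t,i}(x)\big(\tilde\ell_{t,i}(x)-4\eta_i\tilde\ell_{t,i}(x)^2\big)-\eta_{\max}d.$$

In *plain MR-Exp*, the experts are the $K$ arms and all rates are equal. Each arm receives the grant $1/(2K)$ in the first round and nothing later.

### 3.3 Scout-and-List: an algorithm for the oblivious regime

Put $k=\log T$ and

$$J=\lceil20\log k\rceil,\quad \alpha=\frac{\sqrt{d/k}}{2J},\quad H=\sqrt{\frac{dKTk}{\alpha}},\quad U=H\sqrt{\frac dk},\quad \eta=\frac kH,$$

$$\nu=\lceil5k^2\rceil,\quad N=4\nu\lceil k\rceil,\quad \mathcal M=\{2^lU:l=0,\dots,\lfloor\log_2k\rfloor\},\quad \mu=\frac{Nk|\mathcal M|}{K}.$$

The target regret is $U$. We describe the algorithm for $d\le k$, $k^3\le K\le T$, $U\le T$ and $k$ above a universal constant. In all other cases, run plain MR-Exp as in Proposition 4.2.

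Append an independent uniform variable to each context. This leaves the losses unchanged and lets us cut a set of contexts down to any smaller probability.

**Schedule.** Assign each round independently to one of $J$ *scouts*, each with probability $\alpha$, or to the *main learner*, with probability $\beta=1-J\alpha\ge1/2$.

**Scouts.** Scout $j$ runs plain MR-Exp with rate $\eta/\alpha$ on its own set $\mathcal T_j$ of rounds. From its unclipped estimates, form

$$\hat L^j_t(a,x)=\frac1\alpha\sum_{s\le t,\ s\in\mathcal T_j}\hat\ell_{s,a}(x),\qquad \hat L_t(a,x)=\operatorname{median}_j\hat L^j_t(a,x).$$

**Main learner.** It runs MR-Exp in every round. In a scout's round, its chosen arm is not played and it receives the loss $0$. Its mean losses are therefore $\beta f_t$. From its proxy losses, form $Y_t(x)=\beta^{-1}\sum_{s\le t}y_s(x)$. It has two kinds of experts.

- *Slow experts* have rate $\eta$. There is one for each arm and one for each scout. In each round, the expert of scout $j$ announces a freshly sampled map $a^j_t$ whose value at $x$ is distributed as that scout's current policy.
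- *Fast experts* have rate $k\eta$. Of these, $\lceil K/k\rceil$ follow arms drawn independently and uniformly before the game, and we call this set of arms $S$. Another $\lfloor K/k\rfloor$ are spares, which follow arm $1$ until assigned.

Every expert receives the grant $1/(4T|\mathcal E|)$ in every round.

**Lists.** For each margin $m\in\mathcal M$, every context has an initially empty list of capacity $N$. After round $t$, process each margin $m$ and each unpromoted arm $a$ in turn. Add $a$ to the $m$-list of every context $x$ whose list has room, does not contain $a$, and satisfies

$$\hat L_t(a,x)\le Y_t(x)-7m.\tag{1}$$

If the probability of the contexts whose $m$-list contains $a$ would reach $\mu$, stop at exactly $\mu$ and *promote* $a$ by assigning it a spare fast expert permanently. Each insertion at $x$ gives the slow expert $a$ an additional grant $1/(4N|\mathcal M|)$ at $x$ in the next round.

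The grants total at most $1/2$. Each margin causes at most $N/\mu$ promotions, so there are at most $K/k$ in all and the spares suffice.

## 4 Regret analysis

### 4.1 Regret bounds in each regime

**Theorem 4.1 (Stochastic regime).** For every $\mathcal G$ and $T$, Q-LinUCB satisfies $R_T=O(d\sqrt{KT})$.

**Proposition 4.2 (Adaptive regime).** For every $\mathcal G$, plain MR-Exp with rate $\sqrt{\log K/(dKT)}$ satisfies $R_T=O(\sqrt{dKT\log K})$.

**Theorem 4.3 (Oblivious regime).** For every $\mathcal G$ and $T\ge16$, Scout-and-List satisfies

$$R_T=O\Big(\sqrt{dKT}\,(d\log T)^{1/4}\sqrt{\log\log T}\Big).$$

**Theorem 4.4 (Lower bounds).** If $d\ge2$ and $T\ge d^2K^6$, then

$$\mathfrak R^{\rm sto}=\Omega\Big(\sqrt{dKT\min\{d,\log K\}}\Big),\qquad \mathfrak R^{\rm ada}=\Omega\Big(\sqrt{dKT\log K}\Big).$$

Proposition 4.2 is proved in Appendix A. Theorems 4.1, 4.3 and 4.4 are proved in Appendices B, C and D. Together they give the following.

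**Corollary 4.5.** Both bounds in Theorem 4.4 are tight up to universal constants. If moreover $T=K^{O(1)}$ and $d=o(\log K/(\log\log K)^2)$, then $\mathfrak R^{\rm obl}=o(\mathfrak R^{\rm ada})$ as $K\to\infty$.

The separation holds on the same context distribution, because Theorem 4.3 applies to every $\mathcal G$. Its range of $d$ is nearly the largest possible, since all three rates coincide for $d\ge\log K$.

### 4.2 Regret transformation

Kato and Ito (2025, Theorem 4.5) embed our model in the model with arm-dependent features of dimension $dK$. That larger model has regret $\Omega(\sqrt{dKT\log K})$ even for stochastic losses (see the end of Appendix D). Their transformation thus preserves the minimax order against adaptive adversaries. In the range of Corollary 4.5, it loses an unbounded factor in the other two regimes.

### 4.3 Discussion

**Why adaptivity matters.** In our lower bound, each arm is best near a hidden context, whose location is revealed one scale at a time. At a coarse scale, many arms are about equally good. A decision-maker could then learn a few arms accurately and ignore the rest. An adaptive adversary prevents this by removing the advantage of any heavily played arm, which barely affects the comparator. An oblivious adversary cannot tell which arms were chosen.

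**The case $d=1$.** An optimal policy then depends only on the sign of $x$. Two copies of Tsallis-INF give $O(\sqrt{KT})$, so $d\ge2$ is necessary for the adaptive lower bound.

**Computation.** We make no efficiency claim for Scout-and-List, and we have not optimized constants or the condition on $T$.

## 5 Conclusion

We determined the stochastic and adaptive minimax regrets of linear contextual bandits with arm-specific parameters. We also showed that oblivious adversaries are strictly weaker than adaptive ones. For polynomial horizons and $d\le\log K$, our oblivious bound is the geometric mean of the other two rates, up to an iterated logarithm. Whether the stochastic rate is attainable against oblivious adversaries remains open.

## Appendix A. Preliminaries and proof of Proposition 4.2

Let $\mathbb E_t$ condition on everything determined before $X_t$ is drawn. Write $f_t(\pi,x)=\sum_a\pi(a\mid x)f_t(a,x)$.

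**Lemma A.1.** Run MR-Exp against an adaptive adversary. Suppose that in every round $\sum_a\max\{\eta_i:a\in a_{t,i}(\mathcal X)\}\le\Gamma$.

(a) We have $y_t(x)\le1/\eta_{\min}$ and $\mathbb E_t\,y_t(x)\ge f_t(\pi_t,x)-r_t(x)$, where $r_t\ge0$ and $\int r_t\,d\mathcal G\le86d\Gamma$.

(b) Fix $x$, an expert $i$ and a stopping time $\tau$. There is a variable $\zeta\ge0$ with $\mathbb P(\zeta>z)\le e^{-z}$ such that, for all $t>\tau$,

$$\sum_{s=\tau+1}^t\big(y_s(x)+\eta_iv_{s,i}(x)-f_s(a_{s,i}(x),x)\big)\le\frac{\log(1/u_{\tau+1,i}(x))+\zeta}{\eta_i}+\frac3{\eta_{\min}}.$$

*Proof.* Fix $t,i,x$, drop the indices, and let $c$ be the clipped estimate. We have $v\le\eta^{-2}$ and $\mathbb E_t\hat\ell^2\le x^\top M\Sigma Mx\le v$. Also

$$|\mathbb E_t\hat\ell-f|=\eta^2|x^\top M\theta|\le\eta\sqrt{vd}\le\eta v/4+\eta d.$$

Clipping changes $\hat\ell$ by at most $\eta\hat\ell^2/4$. Hence

$$|\mathbb E_tc-f|\le\eta v/2+\eta d,\qquad \mathbb E_t\tilde\ell^2\le20v,\qquad |\eta\tilde\ell|\le4.\tag{2}$$

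The bound on $y_t$ is immediate, and the lower bound in (a) holds with $r_t=84\sum_ip_{t,i}\eta_iv_{t,i}+2\eta_{\max}d$. Its integral is at most $86d\Gamma$ because $\operatorname{tr}((\Sigma_{t,a}+\eta_{\min}^2I)^{-1}\Sigma_{t,a})\le d$ for each arm.

For (b), the Bregman divergence of $\sum_j\eta_j^{-1}p_j\log p_j$ from the $i$th vertex to $p$ is

$$D(p)=\frac{\log(1/p_i)-1}{\eta_i}+\sum_j\frac{p_j}{\eta_j}\ge0.$$

The vector $q_{t+1}$ is the Bregman projection of $(p_{t,j}e^{-\eta_j\tilde\ell_{t,j}})_j$ onto the simplex, and projection does not increase $D$. Since $e^z\le1+z+4z^2$ for $|z|\le4$,

$$D(q_{t+1})-D(p_t)\le\tilde\ell_{t,i}-y_t-\eta_{\max}d.$$

Moreover, $D(p_t)-D(q_t)\le3\|u_t\|_1/\eta_{\min}$ and $D(p_{\tau+1})\le\log(1/u_{\tau+1,i})/\eta_i+1/\eta_{\min}$. Telescoping gives

$$\sum_{s=\tau+1}^t(y_s+\eta_id-\tilde\ell_{s,i})\le\frac{\log(1/u_{\tau+1,i})}{\eta_i}+\frac3{\eta_{\min}}.\tag{3}$$

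By (2), $\mathbb E_te^{\eta c}\le1+\eta\mathbb E_tc+\eta^2v\le\exp(\eta f+\frac32\eta^2v+\eta^2d)$. Therefore

$$\exp\Big(\eta_i\sum_{s=\tau+1}^t\big(\tilde\ell_{s,i}+\eta_iv_{s,i}-f_s(a_{s,i}(x),x)-\eta_id\big)\Big)$$

is a supermartingale starting at $1$. Let $\zeta$ be the logarithm of its supremum. Ville's inequality gives the tail bound, and adding (3) proves (b). ∎

*Proof of Proposition 4.2.* The policy $\pi_t$ and the function $f_t$ are determined before $X_t$, so we may evaluate their expected losses at $X_0$. Let $\eta$ be the common rate. Apply (b) with $\tau=0$ and $i=\rho(x)$, and then (a) with $\Gamma=K\eta$. This gives

$$R_T\le86\eta dKT+\frac{\log(2K)+4}{\eta}.\tag{4}$$

Substituting the rate completes the proof. ∎

## Appendix B. Proof of Theorem 4.1

We use Theorem 1 of Abbasi-Yadkori et al. (2011). Let $x_s$ be predictable, let $\varepsilon_s$ be conditionally $1$-sub-Gaussian, and let $V_t=V^0+\sum_{s\le t}x_sx_s^\top$ with $V^0\succ0$. Then with probability at least $1-e^{-z}$, for all $t$,

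$$\Big\|\sum_{s\le t}x_s\varepsilon_s\Big\|^2_{V_t^{-1}}\le\log\frac{\det V_t}{\det V^0}+2z.$$

Fix an epoch of length $n$ and put $\lambda=\sqrt{n/K}$. Bars denote end-of-epoch values. A superscript minus refers to the previous epoch and, for quantities that change over time, to its sampled round. Write $f_a(x)=\langle x,\theta_a\rangle$, $f^*=\min_af_a$ and $I^*=\min_aI_a$. Define

$$b=\Big(\frac1K\sum_a\mathbb E\bar B_a^2\Big)^{1/2}\in[2d,\infty).$$

**Step 1: confidence bounds.** Let $e_a=\hat\theta_a-\theta_a$. At the start of the epoch, $V_a^0e_a=\frac14V_a^-e_a^--\theta_a$. By Cauchy–Schwarz, at that time $\|e_a\|^2_{V_a^0}\le\frac14\|e_a^-\|^2_{V_a^-}+d$. The cited theorem then gives, throughout the epoch,

$$\|e_a\|^2_{V_a}\le\tfrac12\|e_a^-\|^2_{V_a^-}+2d+2D_a+4\zeta_a,$$

where $\zeta_a\ge0$ and $\mathbb P(\zeta_a>z)\le e^{-z}$. By induction, $\|e_a\|_{V_a}^2\le B_a+\xi_a$ with $\xi_a=\xi_a^-/2+4\zeta_a$. We have $\mathbb E\xi_a\le8$ and $\mathbb E\xi_a^2\le128$. Writing $w_a(x)=\|x\|_{V_a^{-1}}$, the AM–GM inequality yields

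$$\frac{\lambda_a}2w_a^2-\frac{\xi_a}{2\lambda_a}\le f_a-I_a\le\frac32\lambda_aw_a^2+\frac{B_a+\xi_a}{\lambda_a}.\tag{5}$$

Applying the left inequality to the optimal arm at $X_0$ gives, in every round,

$$\mathbb E(I^*-f^*)_+(X_0)\le4/\lambda.\tag{6}$$

**Step 2: the regret in terms of $b$.** Let $R$ be the regret of the epoch, and let $Z=\mathbb E\sum_t(f_{A_t}-I_{A_t})(X_t)$. By (6), $R\le Z+4\sqrt{nK}$.

Over the pulls of $a$, we have $\sum w_a^2\le2\sum\log(1+w_a^2)=2\bar D_a$ and $\sum1/\lambda_a\le2\bar\lambda_a$. Also $\sum_a\bar\lambda_a^2=2n$. Thus (5) and Cauchy–Schwarz give

$$Z\le\mathbb E\sum_a\bar\lambda_a(3\bar D_a+2\bar B_a+2\xi_a)=O(b\sqrt{nK}),\qquad R=O(b\sqrt{nK}).\tag{7}$$

Furthermore, $\mathbb E\sum_t(f^*-I^*)(X_0)=Z-R\le Z$. With (6), this shows that at a uniformly random round of the epoch,

$$\mathbb E(f^*-I^*)_+(X_0)=O(b/\lambda).\tag{8}$$

**Step 3: $b=O(d)$.** We have $\bar D_a\le d\log(1+G_a/d)$, where $G_a=\sum_{t:A_t=a}\|X_t\|^2_{(V_a^0)^{-1}}$. In the first epoch $\sum_aG_a\le K$, so $\log(1+z)\le\sqrt z$ gives $b=O(d)$.

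In later epochs, use $V_a^0\succeq V_a^-/4$ and the left side of (5) at the sampled round. This gives $G_a\le G_a'+8K\bar N_a\xi_a^-/n$, where

$$G_a'=\frac8{\lambda^-}\sum_{t:A_t=a}\big[(f_a-f^*)+(f^*-I^{*-})_+\big](X_t).$$

The current contexts are independent of $I^{*-}$. Hence (7), and (8) for the previous epoch, imply $\mathbb E\sum_aG_a'=O(K(b+b^-))$. Splitting the logarithm into three terms gives

$$\bar D_a/d\le\sqrt{G_a'/d}+\sqrt{8K\bar N_a/n}+\sqrt{\xi_a^-}.$$

Now take root mean squares in the definition of $\bar B_a$:

$$b\le\tfrac12b^-+O\big(d+\sqrt{d(b+b^-)}\big)\le\tfrac12b^-+\tfrac18(b+b^-)+O(d).$$

So $b\le\frac57b^-+O(d)$, and $b=O(d)$ in every epoch.

Instantaneous regrets are nonnegative, so we may complete the last epoch and sum (7). This gives $O(d\sqrt{KT})$ for $T\ge K$. For $T<K$, use $R_T\le2T$. ∎

## Appendix C. Proof of Theorem 4.3

We have $U=\sqrt{2JdKT}\,(dk)^{1/4}$, so it suffices to prove $R_T=O(U)$. This is trivial if $K>T$ or $U>T$. In the other cases excluded in Section 3.3, $\log K=O(J\sqrt{dk})$ and Proposition 4.2 applies.

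Assume from now on the conditions of Section 3.3. For large $k$,

$$\eta dKT=\alpha H=\frac U{2J},\qquad \frac d\eta=\frac{U^2}H,\qquad U\le H\le\sqrt k\,U,\qquad \frac1\eta\le\frac U{\sqrt k},\qquad \frac k{\alpha K}\le1.\tag{9}$$

The losses $L_t$ are deterministic. Let $a^*(x)$ minimize $L_T(\cdot,x)$, and put $L^*=\mathbb EL_T(a^*(X_0),X_0)$.

Apply (4) conditionally on the schedule. Each scout's expected total loss is at most $\alpha L^*+O(\alpha H)$. The main learner has $\Gamma\le4\eta K$, so by Lemma A.1(a) its expected total loss is at most $\beta\,\mathbb EY_T(X_0)+O(U)$. It remains to show

$$\mathbb EY_T(X_0)\le L^*+O(U).\tag{10}$$

### C.1 Most arms are estimated accurately at all times

Let $\bar{\mathbb E}$ condition on the entire schedule. Given the schedule, the scouts are independent, because the adversary is oblivious.

Fix a scout $j$ and an arm $a$. Let $M_s$ be the matrix $M$ that this scout uses for $a$ in round $s$. With sums over $s\le t$ and $s\in\mathcal T_j$, define

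$$e_t=\frac1\alpha\sum\big(M_sX_s\ell_s\mathbf 1\{A_s=a\}-\theta_{s,a}\big),\qquad W_t=I+\frac1{\alpha^2}\bar{\mathbb E}\sum M_s.$$

The martingale part of $e_t$ has covariance at most $W_t$. Its predictable part is $b_t=-\alpha^{-1}(\eta/\alpha)^2\sum M_s\theta_{s,a}$. Since $Td(\eta/\alpha)^2=k/(\alpha K)\le1$, Cauchy–Schwarz gives $b_tb_t^\top\preceq\alpha^{-2}\sum M_s$. By Doob's inequality,

$$\bar{\mathbb E}\max_{s\le t}\|e_s\|^2_{W_t^{-1}}\le2(4d+d)=10d.\tag{11}$$

Call the scout *inaccurate* for $a$ at time $t$ if $\|e_t\|^2_{W_t^{-1}}>2000d$. Call $a$ *bad* if at some time at least $J/4$ scouts are inaccurate for it, and *good* otherwise.

**Lemma C.1.** Each arm is bad with probability at most $k^{-3}$.

*Proof.* Given the schedule, $W_t$ is deterministic and nondecreasing, and $I\preceq W_t\preceq(1+T^3)I$. Split time into $O(dk)$ intervals according to $\lfloor\log_2\det W_t\rfloor$. On an interval ending at $t'$, we have $W_{t'}\preceq2W_t$. By (11), the scout is inaccurate somewhere on that interval with probability at most $1/100$.

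The common refinement of the $J$ partitions has $O(Jdk)$ intervals. By independence, the probability of being bad is at most $O(Jdk)\,2^J100^{-J/4}\le k^{-3}$. ∎

### C.2 A bound on the estimation error

Fix $x$ and omit it from the notation. Apply Lemma A.1(b) to the main learner, with a union bound over experts and starting times. This gives an event $\mathcal A$ of probability at least $1-T^{-3}$ and a universal constant $c_0$ with the following property. On $\mathcal A$, for all $i$ and $t_1\le t_2$,

$$Y_{t_2}-Y_{t_1}\le\sum_{s=t_1+1}^{t_2}f_s(a_{s,i})+\begin{cases}c_0H&\text{if $i$ is slow},\\ U&\text{if $i$ is fast}.\end{cases}\tag{12}$$

Indeed, the two penalties are $O(k/\eta)$ and $O(1/\eta)$. We always have $Y_T\le2T/\eta\le2T^2$, so the complement of $\mathcal A$ contributes $O(1)$ to (10).

Let $\pi_s^j$ be the current policy of scout $j$, and let $P_t^j=\sum_{s\le t}f_s(a_s^j)$ be the loss of its expert. Define

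$$\xi=\bar{\mathbb E}\max_{j,t}\Big|\frac1\alpha\sum_{s\le t,\,s\in\mathcal T_j}f_s(\pi_s^j)-P_t^j\Big|+\max_{j,t,a}\Big|\frac1\alpha\sum_{s\le t,\,s\in\mathcal T_j}f_s(a)-L_t(a)\Big|.$$

Without conditioning on the schedule, these differences are martingales with increments at most $2/\alpha$. Azuma's inequality and (9) give $\mathbb E\xi=O(\sqrt{Tk}/\alpha)=O(U)$.

With $r_s$ from Lemma A.1(a) for scout $j$, put $r^j=\alpha^{-1}\bar{\mathbb E}\sum_{s\in\mathcal T_j}r_s$ and $r=J^{-1}\sum_jr^j$. Then $\mathbb Er(X_0)\le86H$.

Call $x$ *easy* if $\bar{\mathbb E}P_t^j\le L_t(a^*)-2c_0H$ for some $j$ and $t$. For given $x$, this property and the quantities $\xi$ and $r$ depend only on the schedule.

**Lemma C.2.** Let $\epsilon=c_1(U+Ur/H+\xi)$ for a large universal constant $c_1$, so that $\mathbb E\epsilon(X_0)=O(U)$. If $x$ is not easy, then for every good arm $a$ and every $t$,

$$|\hat L_t(a)-L_t(a)|\le\epsilon+\tfrac12\big(L_t(a)-L_t(a^*)\big)_+.$$

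*Proof.* Put $g=L_t(a)-L_t(a^*)$. Apply both parts of Lemma A.1 to scout $j$ with $\tau=0$, keeping the term $\eta_iv_{s,i}$. Taking $\bar{\mathbb E}$ and dividing by $\alpha$ gives

$$\eta\|x\|^2_{W_t}\le L_t(a)-\bar{\mathbb E}P_t^j+r^j+\xi+O(H)\le g_++r^j+\xi+O(H).$$

The second inequality holds because $x$ is not easy.

Fewer than $J/5$ scouts have $r^j>5r$, and fewer than $J/4$ are inaccurate. The remaining scouts form a strict majority. By (9), each of them has error at most

$$\xi+\sqrt{2000d}\,\|x\|_{W_t}\le\xi+O(U)\sqrt{\frac{g_++r+\xi+H}H}.$$

The median obeys the same bound. The AM–GM inequality and $U\le H$ finish the proof. ∎

### C.3 Proof of (10)

We fix $x$ and the schedule, and distinguish four cases.

**Case 1: $x$ is easy.** Choose witnesses $j,t$ as functions of the schedule. Apply (12) to the expert of scout $j$ up to time $t$, and to the slow expert $a^*$ afterwards. On $\mathcal A$,

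$$Y_T-L_T(a^*)\le P_t^j-L_t(a^*)+2c_0H.$$

The right side has nonpositive conditional mean and is at least $-2T$. This case therefore contributes $O(1)$.

**Case 2: $x$ is not easy and $\epsilon>H$.** On $\mathcal A$, inequality (12) gives $Y_T-L_T(a^*)\le c_0\epsilon$. This case contributes $O(U)$.

In the remaining cases, choose $m\in\mathcal M$ with $\epsilon\le m\le2\epsilon$. Let $Q_t$ be the $\nu$th smallest of $L_t(1),\dots,L_t(K)$. Say that $a$ *leads* at time $t$ if

$$L_t(a)\le\min\{Q_t-2m,\ L_t(a^*)+6m\}.$$

These definitions do not depend on the sample $S$. Any fixed set of at least $\nu$ arms misses $S$ with probability at most $e^{-\nu/k}\le T^{-5}$. In what follows we may discard events of total probability $O(1/k)$, since by (12) they contribute $O(H/k)=O(U)$.

**Case 3: at least $N/2$ arms lead at some time.** Order these arms by the first time they lead. Split the first $N/2$ into $n=\lceil k\rceil$ consecutive groups of size $2\nu$. For every $t$, each group contains at least $\nu$ arms with $L_t(a)\ge Q_t$. Discard the event that $S$ misses one of these sets.

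We can then choose $a_i\in S$ from group $i$, with first leading time $t_i$, such that

$$L_{t_i}(a_{i+1})\ge Q_{t_i}\ge L_{t_i}(a_i)+2m\qquad(i<n).$$

Put $t_0=0$, and apply (12) to the fast expert $a_i$ on $(t_{i-1},t_i]$. Summing and using $U\le m$ gives

$$Y_{t_n}\le L_{t_n}(a_n)-2m(n-1)+nm\le L_{t_n}(a^*)-(n-8)m.$$

By (9), $(n-8)m\ge c_0H$ for large $k$. Applying (12) to the slow expert $a^*$ after $t_n$ now gives $Y_T\le L_T(a^*)$.

**Case 4: fewer than $N/2$ arms ever lead.** Discard the following three events.

- The arm $a^*$ is bad. This has probability at most $k^{-3}$.
- For some $t$, the sample $S$ misses $\{a:L_t(a)\le Q_t\}$. This has probability at most $T^{-4}$.
- Some list at $x$ ever contains at least $N/2$ bad arms. For each margin, an arm is listed on a set of probability at most $\mu$. By Markov's inequality over $x\sim\mathcal G$ and Lemma C.1, this event has probability at most $2|\mathcal M|\mu Kk^{-3}/N=2|\mathcal M|^2/k^2$.

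On what remains, (12) gives $Y_t\le Q_t+m$ for all $t$.

Let $\tau$ be the first time $a^*$ satisfies (1) with margin $m$, or $T$ if there is none. Lemma C.2 gives $Y_t\le L_t(a^*)+8m$ for $t<\tau$. One round increases $Y_t-L_t(a^*)$ by at most $2/\eta+1\le m$. Hence

$$Y_t\le L_t(a^*)+9m\qquad(t\le\tau).\tag{13}$$

Suppose a good arm $a$ enters the $m$-list of $x$ at time $t\le\tau$, and put $g=L_t(a)-L_t(a^*)$. By (1) and Lemma C.2,

$$L_t(a)\le Y_t-6m+g_+/2.$$

With (13), this gives $g\le6m$. It follows that $L_t(a)\le Y_t-3m\le Q_t-2m$, so $a$ leads.

Through time $\tau$, the list thus contains fewer than $N/2$ good arms and fewer than $N/2$ bad arms. It is not full. If $\tau<T$, then after round $\tau$ the arm $a^*$ has either been promoted or just been inserted at $x$.

If it has been promoted, (12) applies to its fast expert after $\tau$. If it has been inserted, Lemma A.1(b) applies to its slow expert, with a grant of at least $1/(4N|\mathcal M|)$. Since $m$ depends on the schedule, we apply the lemma to the stopping time of every margin and let $\zeta$ be the sum of the resulting variables. In both situations,

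$$Y_T-Y_\tau\le L_T(a^*)-L_\tau(a^*)+U+O\Big(\frac{\log k+\zeta}\eta\Big),\qquad \mathbb E\zeta\le|\mathcal M|.$$

Add (13) and use $m\le2\epsilon$ and (9). This case contributes $O(U)$, which proves (10) and the theorem. ∎

## Appendix D. Proof of Theorem 4.4

Put $q=2^{28}$, $\delta=1/(4q)$, $A=256/\delta^2$ and $\kappa=1/(6A)$. Let $w_j=(\delta/16)^{j-1}=2^{-34(j-1)}$. All losses in this appendix take values in $\{-1,1\}$.

### D.1 A tree on the sphere

Fix $m\ge2$ and let $B=q^{m-1}$. We build a $B$-ary tree of unit vectors in $\mathbb R^m$, starting from any root.

Given a node $c$ of depth $j-1$, take a maximal $\delta w_j$-separated subset of the ball of radius $w_j/2$ in $c^\perp$ that contains $0$. By a volume comparison, it has at least $(2q)^{m-1}>B$ points. For $B$ of its nonzero points $y$, make $\sqrt{1-\|y\|^2}\,c+y$ a child of $c$.

The children lie within $w_j$ of $c$. They are at least $\delta w_j$ from $c$ and from one another. Summing distances along paths gives two facts, for every $j$ between $1$ and the depth of the tree.

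- **(T1)** A leaf is within $\delta w_j/8$ of its ancestor of depth $j$.
- **(T2)** A leaf is at least $\delta w_j/2$ from every other node of depth $j$, and from every node of depth $j-1$.

For (T2), two paths that separate at depth $i\le j$ end at least $\delta w_i-2\delta w_i/8$ apart. A leaf is also at least $\delta w_j-\delta w_j/8$ from its own ancestor of depth $j-1$.

### D.2 The cost of one scale

Consider $M$ *units*. Unit $i$ has a known node $c_i$ of depth $j-1$ and a hidden random child $\sigma_i$ of $c_i$. Assume that for all distinct units $i_1,\dots,i_s$ and all nodes $u_1,\dots,u_s$,

$$\mathbb P(\sigma_{i_1}=u_1,\dots,\sigma_{i_s}=u_s)\le(e/B)^s.\tag{14}$$

This holds if, independently at each node, its $G$ units are divided equally among its children uniformly at random. Indeed, at one node the probability is at most $(G/B)^s/(G(G-1)\cdots(G-s+1))$, and the denominator is at least $(G!)^{s/G}\ge(G/e)^s$.

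A game lasts $n$ rounds, where $M$ divides $n$. In round $t$, a unit $I_t$ and a leaf $U_t$ are selected, using past observations and randomness independent of $\sigma$. Some units may be *frozen*, by a rule that depends only on past selections. Let $\xi_t=c_{I_t}$ if $I_t$ is frozen, and $\xi_t=\sigma_{I_t}$ otherwise. The observed loss has mean

$$\mu_t=-r\langle U_t,\xi_t\rangle=-r+g_t,\qquad g_t=\frac r2\|U_t-\xi_t\|^2.$$

A round is a *hit* if $I_t$ is not frozen and $\sigma_{I_t}$ is the ancestor of $U_t$ of depth $j$. Let $h_i$ count the hits of unit $i$, and put $\bar h=An/M$.

**Lemma D.1.** Let $\Delta=\kappa m\sqrt{M/n}$ and $r=\Delta/w_j^2$. If $r\le1/2$ and $\mathbb E\sum_i(h_i-\bar h)_+\le n/4$, then $\mathbb E\sum_tg_t\ge\delta^2n\Delta/16$.

*Proof.* We may assume $\mathbb E\sum_tg_t\le n\Delta$. Put $\epsilon_i=(\sigma_i-c_i)/w_j$ and $\omega_i=(-\epsilon_i,\|\epsilon_i\|^2/2)$. Let $z_t=((U_t-c_{I_t})/w_j,\,1)$ if $I_t$ is not frozen, and $z_t=0$ otherwise. Since all nodes are unit vectors,

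$$\mu_t=-r\langle U_t,c_{I_t}\rangle+\Delta\langle z_t,\omega_{I_t}\rangle.$$

We have $\|\omega_i\|^2\le5/4$ and $\|z_t\|^2\le3+4g_t/\Delta$. Thus $\mathbb E\sum_t\|z_t\|^2\le7n$.

*Bounding the information.* Start with $\hat\omega_i=0$ and predict

$$\hat\mu_t=\operatorname{clip}_{[-1/2,1/2]}\big(-r\langle U_t,c_{I_t}\rangle+\Delta\langle z_t,\hat\omega_{I_t}\rangle\big).$$

Then add $\gamma(\ell_t-\hat\mu_t)z_t$ to $\hat\omega_{I_t}$, where $\gamma=\frac14\sqrt{M/n}$. Because $|\mu_t|\le1/2$,

$$(\mu_t-\hat\mu_t)\,\Delta\langle z_t,\omega_{I_t}-\hat\omega_{I_t}\rangle\ge(\mu_t-\hat\mu_t)^2.$$

The conditional expected change of $\sum_i\|\omega_i-\hat\omega_i\|^2$ is therefore at most

$$-\frac{2\gamma}\Delta(\mu_t-\hat\mu_t)^2+\frac94\gamma^2\|z_t\|^2.$$

Telescoping gives $\mathbb E\sum_t(\mu_t-\hat\mu_t)^2\le\frac92\Delta\sqrt{Mn}$.

Let $\mathbb P$ be the joint law of $\sigma$ and the transcript. Define $\mathbb Q$ in the same way, except that $\ell_t$ has mean $\hat\mu_t$. Under $\mathbb Q$, the transcript is independent of $\sigma$. Each round contributes at most $(\mu_t-\hat\mu_t)^2/(1-\hat\mu_t^2)$ to the relative entropy, so

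$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le6\Delta\sqrt{Mn}=mn/\bar h.$$

*Bounding the hits.* Put $Z=\sum_i\min\{1,h_i/\bar h\}$. By convexity, $B^Z\le\prod_i(1+Bh_i/\bar h)$.

Fix a transcript, and let $n_i$ count the selections of unit $i$. Then $h_i$ is a function of $\sigma_i$ whose values sum to at most $n_i$. Expanding the product and applying (14) gives

$$\mathbb E_{\mathbb Q}[B^Z\mid\text{transcript}]\le\prod_i(1+en_i/\bar h)\le\exp(en/\bar h).$$

The Donsker–Varadhan inequality, $\mathbb E_{\mathbb P}F\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^F$, now yields

$$\bar h\,\mathbb E_{\mathbb P}Z\le\frac{(m+e)n}{(m-1)\log q}\le\frac n4.$$

The expected number of hits is thus at most $n/2$. By (T2), every other round has $g_t\ge\delta^2\Delta/8$. ∎

In both constructions below, any unused arms duplicate arm $1$, and playing one counts as playing arm $1$.

### D.3 Stochastic regime

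Suppose first that $K\ge q$. Let

$$m=\min\{d,1+\lfloor\log_qK\rfloor\},\qquad D=\lfloor d/m\rfloor,\qquad G=\lfloor K/B\rfloor.$$

Take a tree of the smallest depth $j\ge1$ with $B^{j-1}\ge G$, and choose $G$ nodes of depth $j-1$. Associate a separate group of $B$ arms with each of these nodes.

Place a copy of this structure in each of $D$ disjoint blocks of coordinates. A context is a uniformly random child of a chosen node, placed in a uniformly random block. Independently in each block, match each group to the children of its node by a uniformly random bijection. In that block, $\theta_a$ equals $-r$ times the child matched to $a$.

The units are the pairs of a block and an arm, so $M=DGB\ge dK/(4m)$. Let $n=M\lfloor T/M\rfloor\ge T/2$, and take $\Delta$ and $r$ as in Lemma D.1.

We check the hypotheses of the lemma. Minimality of $j$ gives $q^{j-1}\le K$, so $w_j^{-2}\le K^{5/2}$. Also $\Delta\le\kappa d\sqrt{2K/T}$. Since $T\ge d^2K^6$, we get $r\le1/2$.

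Each $h_i$ is at most the number of occurrences of one context. That number is binomial with mean $\lambda=n/M\ge1$. Hence

$$\mathbb E(h_i-\bar h)_+\le\frac{\mathbb Eh_i^2}{4\bar h}\le\frac\lambda{2A},$$

and the sum over units is at most $n/4$.

Every context has an arm with mean loss $-r$, so the instantaneous regret is $g_t$. By Lemma D.1, the regret averaged over the matchings is $\Omega(m\sqrt{Mn})=\Omega(\sqrt{dmKT})$. Some fixed matching attains this, and $m=\Omega(\min\{d,\log K\})$.

If $K<q$, it suffices to prove $\Omega(\sqrt{dT})$. Let the context be a uniformly random basis vector. Put $\theta_1=\epsilon s$ and $\theta_a=-\epsilon s$ for $a>1$, where $s$ is uniform on $\{-1,1\}^d$ and $\epsilon=\frac14\sqrt{d/T}$. Flipping one sign changes the law of the transcript by relative entropy at most $\frac Td\cdot\frac43(2\epsilon)^2=\frac13$. By Pinsker's inequality, each round has a mistake with probability at least $1/4$. The regret is at least $T\epsilon/2$.

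### D.4 Adaptive regime

If $K<q^{d-1}$, then $\log K=O(d)$ and the stochastic bound suffices. Otherwise, take $m=d$ and a tree of depth $h=\lfloor\log_BK\rfloor\ge1$. Contexts are uniform on its leaves.

The units are $M=B^h\lfloor K/B^h\rfloor\ge K/2$ arms. Assign them equally to the leaves, uniformly at random. Use $h$ phases, each of length $n=M\lfloor T/(Mh)\rfloor\ge T/(2h)$, and set all parameters to zero afterwards. Put $\Delta=\kappa d\sqrt{M/n}$ and $r_j=\Delta/w_j^2$. Since $K^{5/2}\ge2^{70h}$,

$$r_j\le\kappa\sqrt{2h}\,K^{-5/2}\,2^{68h}\le1/2.$$

In phase $j$, the parameter of an arm is $-r_j$ times the depth-$j$ ancestor of its leaf. Once the arm has been played $\bar h$ times in this phase, Nature freezes it. For the rest of the phase, its parameter is $-r_j$ times the ancestor of depth $j-1$. For each fixed assignment, this defines a valid adaptive adversary.

Earlier phases depend on the assignment only through ancestors of depth at most $j-1$. Given those ancestors and the history before phase $j$, the ancestors of depth $j$ therefore satisfy (14). Freezing ensures $h_i\le\bar h$. By Lemma D.1, the decision-maker's expected loss in phase $j$ is at least

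$$-nr_j+\delta^2n\Delta/16.$$

Compare this with the policy that plays a uniformly random arm assigned to the observed leaf. Its arm is uniform on the $M$ units and independent of the past. At most $n/\bar h=M/A$ units are frozen, so this arm is frozen with probability at most $1/A$.

By (T1), its mean loss exceeds $-r_j$ by at most $\delta^2\Delta/128$ if it is not frozen, and by at most $2\Delta$ if it is. Its expected loss in the phase is thus at most

$$-nr_j+n\Delta\Big(\frac{\delta^2}{128}+\frac2A\Big)=-nr_j+\frac{\delta^2n\Delta}{64}.$$

The same policy is used in all phases. For each assignment, it is a mixture of deterministic policies, so one of those is at least as good. Summing over phases and averaging over assignments shows that some assignment has

$$R_T=\Omega(hn\Delta)=\Omega\big(d\sqrt{hKT}\big)=\Omega\big(\sqrt{dKT\log K}\big).\qquad∎$$

**The claim in Section 4.2.** Consider arm-dependent features of dimension $dK$, with $K\ge q$ and $T\ge d^2K^6$. Take $m=1+\lfloor\log_qK\rfloor$, and place a tree of depth one in each of $M=\lfloor dK/m\rfloor$ blocks. The units are the blocks, with independent uniform hidden children. The context selects a uniformly random block, and the arm selects a leaf. The hypotheses of Lemma D.1 hold as in Section D.3, and the lemma gives stochastic regret $\Omega(m\sqrt{MT})=\Omega(\sqrt{dKT\log K})$. For $K<q$, the bound $\Omega(\sqrt{dT})$ from Section D.3 suffices.
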